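# Order Barriers for Spectral Reality of Finite-Difference Laplacians with Variable Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet problem $-u''=\lambda\rho u$ has real positive eigenvalues for every positive density $\rho$. We ask which difference schemes share this property, among those on a uniform grid that use the standard central stencil of order $2\ell$ wherever it fits. For interior orders four, six and eight, shortening the stencil near the boundary in the manner of Bramble and Hubbard gives real, positive and simple eigenvalues for every density, although no diagonal scaling symmetrizes the matrix. Order eight is the limit. From order ten on, and on sufficiently large grids, an irreducible matrix has the property only if it is diagonally symmetrizable, whatever its boundary rows. For irreducible matrices on such grids and every $\ell\ge2$, the property also limits a local formula at the first grid point to order $\ell$. Within this class, it is therefore compatible with full-order convergence in the maximum norm only up to order four.

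**AMS subject classifications (2020).** 65N06, 65L15, 15A18, 15B48

## 1 Introduction

The vibrations of a string with density $\rho>0$ are governed by the eigenvalue problem
$$-u''(x)=\lambda\rho(x)u(x),\quad x\in(0,1),\qquad u(0)=u(1)=0. \tag{1.1}$$
Its eigenvalues are real, positive and simple for every density. The three-point difference scheme inherits these properties. A central stencil of higher order must be modified near the boundary. The resulting matrix is usually nonsymmetric and may have spurious nonreal eigenvalues [13].

For constant density, Feng, Gao and Shao [4] proved that two fourth-order schemes, the Bramble–Hubbard scheme and a one-sided scheme, have real positive spectra. Their exact computations found nonreal eigenvalues for several one-sided schemes of higher order, but did not treat higher-order versions of the Bramble–Hubbard scheme. De Curtò and de Zarzà [3] found nonreal eigenvalues for mimetic operators of orders six and eight, and built sixth-order replacements that are symmetric in a suitable inner product. Much earlier, Price [12] applied oscillation matrices to nonsymmetric fourth-order difference operators.

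In this work, we keep the density arbitrary and determine how far spectral reality without diagonal symmetrizability extends. The Bramble–Hubbard construction works for interior orders six and eight. For every higher interior order and all sufficiently large grids, no choice of the boundary rows gives an irreducible, non-symmetrizable matrix whose spectrum is real for all densities. We also bound the accuracy of the formula at the first grid point, and the Bramble–Hubbard scheme attains this bound.

The positive result uses a criterion of Kotelyanskii [8]; see also [9, 11]. The negative results use factorizations of the entries of an adjugate matrix. Al Ahmadieh and Vinzant [1] used such factorizations to obtain Hermitian representations of stable determinantal polynomials. Stability is more restrictive than reality for positive densities, and the threshold found here depends on that difference. Our rank condition is of the type introduced by Hartfiel and Loewy [7].

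Section 2 defines the schemes and states the results. Section 3 treats interior orders up to eight, and Section 4 treats all higher orders. Section 5 bounds the boundary accuracy, and Section 6 concludes. The appendices contain three elementary verifications.

## 2 Preliminaries

Let $h=1/(n+1)$ and $x_i=ih$. The factor $h^{-2}$ is omitted from all matrices. We write $M[I,J]$ for the submatrix with rows $I$ and columns $J$, and $M[I]=M[I,I]$. The graph of $M$ has an arc $i\to j$ when $M_{ij}\ne0$. The matrix is *irreducible* if this graph is strongly connected.

### 2.1 Central Stencils and the Extended Bramble–Hubbard Scheme

The central stencil of order $2\ell$ is given by the bi-infinite matrix $S_{ij}=(-1)^{i-j}a_{|i-j|}$, where
$$a_0=2\sum_{k=1}^{\ell}\frac1{k^2},\qquad a_k=\frac{2}{k^2}\binom{2\ell}{\ell+k}\Big/\binom{2\ell}{\ell}\quad(k\ge1); \tag{2.1}$$
see [6]. Thus $a_k>0$ for $k\le\ell$ and $a_k=0$ for $k>\ell$. The symbol of $S$ is
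$$\sum_{k=1}^{\ell}c_k(2-2\cos\xi)^k,\qquad c_k=\frac{2}{k^2\binom{2k}{k}}. \tag{2.2}$$
Hence every finite principal submatrix of $S$ is positive definite.

**Table 1.** The weights $(a_0,\dots,a_\ell)$ for $\ell\le4$.

| $\ell$ | Weights |
|---|---|
| 1 | $(2,\ 1)$ |
| 2 | $(30,\ 16,\ 1)/12$ |
| 3 | $(490,\ 270,\ 27,\ 2)/180$ |
| 4 | $(14350,\ 8064,\ 1008,\ 128,\ 9)/5040$ |

The stencil fits at the indices $K=\{\ell,\dots,n+1-\ell\}$.

**Definition 1.** A *discrete Laplacian of interior order $2\ell$* is a matrix $L\in\mathbb R^{n\times n}$ with $L_{ij}=S_{ij}$ for all $i\in K$ and $1\le j\le n$. The other $2\ell-2$ rows, called *boundary rows*, are arbitrary.

This class contains the Bramble–Hubbard and one-sided schemes of [4], as well as every scheme obtained by expressing ghost values as fixed linear combinations of grid values. The discrete eigenvalues of (1.1) are those of $h^{-2}DL$, where $D=\operatorname{diag}(1/\rho(x_i))$. Every positive diagonal matrix $D$ arises in this way.

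**Definition 2** (cf. [10]). A real square matrix $M$ is *$D$-real* if $DM$ has only real eigenvalues for every positive diagonal $D$. It is *$D$-positive* if these eigenvalues are always real and positive.

The *extended Bramble–Hubbard matrix* $B=B_{\ell,n}$ uses in row $i$ the central stencil of order $2\ell_i$, where
$$\ell_i=\min(i,\ n+1-i,\ \ell).$$
For $\ell=2$, it is the matrix of [2, 4]. For $\ell\ge2$ and $n\ge2\ell+1$, we have $B_{13}=0\ne B_{31}$, so no nonsingular diagonal scaling makes $B$ symmetric.

**Theorem 1.** *Let $\ell\in\{2,3,4\}$ and $n\ge2\ell+1$. For every positive diagonal $D$, the eigenvalues of $DB_{\ell,n}$ are real, positive and simple.*

The case $\ell=2$ also follows from the classical theory used in [12]: after a change of signs, $B$ is a product of two totally nonnegative tridiagonal matrices. For $\ell=3,4$, the matrix $(a_{|i-j|})$ has negative minors, so that argument does not apply.

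### 2.2 Arbitrary Boundary Rows

The next theorem shows that the range of Theorem 1 cannot be enlarged by choosing other boundary rows.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $\ell\ge5$ and $n\ge5\ell+n_0$, and let $L$ be an irreducible discrete Laplacian of interior order $2\ell$.*

1. *If $L$ is $D$-real, then $HL$ is symmetric for some nonsingular real diagonal $H$.*
2. *$L$ is $D$-positive if and only if $HL$ is symmetric positive definite for some positive diagonal $H$.*

We call the first row of $L$ *local* if it vanishes in the last $\ell-1$ columns. It has *order at least $q$* if
$$\sum_{j=1}^n L_{1j}\,p(j)=-p''(1) \tag{2.3}$$
for every polynomial $p$ of degree at most $q+1$ with $p(0)=0$. For a fixed formula, this means that the truncation error at $x_1$ is $O(h^q)$.

**Theorem 3.** *Let $\ell\ge2$ and $n\ge5\ell+n_0$. Let $L$ be an irreducible $D$-positive discrete Laplacian of interior order $2\ell$ whose first row is local. Then the first row has order at most $\ell$.*

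### 2.3 Two Elementary Facts

**Lemma 1.** *If $M$ is $D$-positive, then so are its inverse, its principal submatrices and their Schur complements. Moreover, $M_{ii}>0$ and $M_{ij}M_{ji}\ge0$ for all $i,j$.*

*Proof.* The inverse of $DM^{-1}$ is similar to $D^{-1}M$, so $M^{-1}$ is $D$-positive.

Suppose $M_{ii}\le0$, and let $D_{ii}\to\infty$ with the other entries fixed. The trace of $DM$ stays bounded above while its determinant tends to infinity. This is impossible for positive eigenvalues, so $M_{ii}>0$.

Applying this to $M^{-1}$ shows that the submatrix $M'$ obtained by deleting row and column $i$ is nonsingular. Letting $D_{ii}\to0$ shows that every positive diagonal scaling of $M'$ has real nonnegative eigenvalues. Hence $M'$ is $D$-positive, and induction covers all principal submatrices. A Schur complement is the inverse of a principal submatrix of the inverse.

Finally, scale $M[\{i,j\}]$ to have equal diagonal entries. Its eigenvalues are then real only if $M_{ij}M_{ji}\ge0$. ∎

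**Lemma 2.** *Let $M$ be irreducible, and let $W$ be a diagonal matrix of independent variables. No off-diagonal entry of $M(I-WM)^{-1}$ or of $(M-W)^{-1}$ vanishes identically.*

*Proof.* Expand $M(I-WM)^{-1}=M+MWM+\cdots$. A shortest path from $i$ to $j$ contributes a nonzero multiple of the product of the variables at its inner vertices. No other walk contributes this monomial, because the vertices of a shortest path are ordered by their distance from $i$. For the second matrix, use the same expansion in $W^{-1}$. ∎

## 3 Spectral Analysis of the Extended Bramble–Hubbard Scheme

Throughout this section, $2\le\ell\le4$ and $n\ge2\ell+1$. Define $A_{ij}=|B_{ij}|/B_{ii}$. The matrix $A$ arises from $B$ by a positive row scaling and conjugation with $\operatorname{diag}((-1)^i)$, so it suffices to prove Theorem 1 for $A$.

For $i_0<\dots<i_k$ with $k\ge1$, we call
$$\det A[\{i_0,\dots,i_{k-1}\},\{i_1,\dots,i_k\}]\quad\text{and}\quad\det A[\{i_1,\dots,i_k\},\{i_0,\dots,i_{k-1}\}]$$
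the upper and lower *shifted minors*. **Step A** determines the signs of the principal and shifted minors. **Step B** uses these signs to locate the eigenvalues.

### 3.1 Step A: Signs of the Minors

**Lemma 3.** *All principal minors of $A$ are positive.*

*Proof.* It suffices to show that $u^\top Bu>0$ for all real $u\ne0$. Let $T=\operatorname{Tridiag}(-1,2,-1)$, and let $\Pi_k$ be the coordinate projection onto $\{k,\dots,n+1-k\}$. By (2.2),
$$B=\sum_{k=1}^{\ell}c_k\Pi_kT^k .$$
Put $u_0=u_{n+1}=0$ and $E=u^\top Tu=\sum_{j=1}^{n+1}(u_j-u_{j-1})^2>0$.

Fix $k\ge2$ and let $v=(I-\Pi_k)u$. The inequality
$$u_{k-1}^2\le(k-1)\sum_{j=1}^{k-1}(u_j-u_{j-1})^2$$
and its mirror image give $v^\top Tv\le kE$. Completing the square and using $\|T\|_2\le4$, we obtain
$$u^\top\Pi_kT^ku=(u-v)^\top T^ku\ge-\tfrac14v^\top T^kv\ge-4^{k-2}kE.$$
Therefore $u^\top Bu\ge\bigl(1-\frac2{12}-\frac{12}{90}-\frac{64}{560}\bigr)E=\frac{41}{70}E$. ∎

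The shifted minors are controlled by the estimate
$$A_{im}\le0.24\,A_{ij}A_{jm}\qquad(i<j<m). \tag{3.1}$$
It has one possible exception, $(i,j,m)=(n-3,n-2,n)$, where the constant $0.29$ suffices. Both bounds are verified in Appendix A.

**Lemma 4.** *All shifted minors of $A$ are nonnegative. Those with consecutive indices are positive.*

*Proof.* Since $A_{ij}=A_{n+1-i,n+1-j}$, it suffices to treat upper shifted minors. Fix $i_0<\dots<i_k$ and put $\omega_p=A_{i_p,i_{p+1}}$.

Suppose that some $\omega_p$ vanishes. Since $i+\ell_i$ is nondecreasing in $i$, the first $p+1$ rows of the minor are supported in its first $p$ columns. The minor is then zero. This case does not occur for consecutive indices.

Now let all $\omega_p$ be positive. A positive diagonal similarity turns $A[\{i_0,\dots,i_k\}]$ into a matrix $N=(N_{pq})_{p,q=0}^k$ with $N_{pp}=N_{p,p+1}=1$. Explicitly, for $p<q$,
$$N_{pq}=\frac{A_{i_p,i_q}}{\omega_p\cdots\omega_{q-1}},\qquad N_{qp}=A_{i_q,i_p}\,\omega_p\cdots\omega_{q-1}.$$
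By Table 1, $A_{ij}\le0.562$ for $i\neq j$, and $A_{ij}\le0.071$ for $|i-j|\ge2$. Hence
$$0\le N_{p,p-1}\le0.32,\qquad 0\le N_{pq}\le0.023\quad(q\le p-2). \tag{3.2}$$
Let $r_p,s_p,t_p$ be the entries of row $p$ in columns $p+2,p+3,p+4$, taken to be zero if the column does not exist. All later entries vanish. By (3.1),
$$0\le t_p\le s_p/4,\qquad s_p\le r_p/4,\qquad r_p\le0.24, \tag{3.3}$$
except that $r_{k-2}$ is only bounded by $0.29$.

We perform Gaussian elimination on the rows $p=k-1,k-2,\dots,0$. We claim that subtracting multiples of later rows and dividing by a positive pivot turns row $p$ into a row $R_p$ of the following form.

| Column | $\le p-2$ | $p-1$ | $p$ | $p+1$ | $\ge p+2$ |
|---|---|---|---|---|---|
| Entry of $R_p$ | in $[-0.1,\,0.1]$ | $y'_p\in[-0.1,\,0.7]$ | $y_p\in[0.75,\,2]$ | $1$ | $0$ |

Row $k-1$ already has this form, with $y_{k-1}=1$. For $p<k-1$, subtract $m_1R_{p+1}+m_2R_{p+2}+m_3R_{p+3}$ from row $p$, where
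$$m_3=t_p,\qquad m_2=s_p-m_3y_{p+3},\qquad m_1=r_p-m_2y_{p+2}-m_3y'_{p+3}.$$
Rows that do not exist have zero multipliers. The subtraction clears all columns beyond $p+1$. Let $d$ be the entry left in column $p+1$. We first show that
$$m_1,m_2,m_3\ge0,\qquad m_1+m_2+m_3\le0.29,\qquad d\ge0.52. \tag{3.4}$$

For $p=k-2$, we have $m_2=m_3=0$, $m_1=r_p$ and $d=1-r_p$, so (3.4) holds. For $p<k-2$, (3.3) gives $s_p/2\le m_2\le s_p\le0.06$ and $m_3\le m_2/2$. Consequently,
$$0\le r_p-2s_p-0.7t_p\le m_1\le r_p-0.75m_2+0.1m_3\le r_p-0.7m_2 .$$
It follows that $m_1+m_2+m_3\le r_p+0.8m_2\le0.288$ and
$$d\ge1-2m_1-0.7m_2-0.1m_3\ge1-2r_p\ge0.52 .$$
This proves (3.4).

By (3.2), (3.4) and the induction hypothesis, the new row satisfies the following bounds before division by $d$:

- the pivot $d$ lies in $[0.52,\,1.029]$;
- the entry in column $p$ lies in $[0.797,\,1.029]$;
- the entry in column $p-1$ lies in $[-0.029,\,0.349]$;
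- all earlier entries have modulus at most $0.052$.

Division by $d$ gives the claimed form. The rows $R_0,\dots,R_{k-1}$ form a unit lower triangular matrix on columns $1,\dots,k$. The upper shifted minor of $N$ is therefore the product of the pivots, which is positive. ∎

### 3.2 Step B: Spectral Analysis Based on the Minors

The following argument is Kotelyanskii's [8]. We include it because some of our shifted minors vanish.

*Proof of Theorem 1.* Lemmas 3 and 4 also hold for $M=DA$. Let $f_{ij}(z)=\det(M-zI)[\{i,\dots,j\}]$, with the empty determinant equal to $1$. For $i<j$, the Desnanot–Jacobi identity reads
$$f_{ij}\,f_{i+1,j-1}=f_{i,j-1}\,f_{i+1,j}-UV, \tag{3.5}$$
where $U(z)$ and $V(z)$ are the shifted minors of $M-zI$ on $\{i,\dots,j\}$.

In $U$, each term $-z$ lies next to the diagonal and has cofactor sign $-1$. Hence $U(z)$ is the sum, over $J\subseteq\{i+1,\dots,j-1\}$, of $z^{|J|}$ times the upper shifted minor of $M$ on $\{i,\dots,j\}\setminus J$. The same holds for $V$ with lower shifted minors. By Lemma 4, $U(z)V(z)>0$ for $z\ge0$.

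We prove by induction on $m=j-i$ that $f_{ij}$ has $m+1$ distinct positive zeros, strictly interlaced by those of $f_{i,j-1}$ and by those of $f_{i+1,j}$. The case $m=0$ is clear.

Let $\mu_1<\dots<\mu_m$ be the zeros of $f_{i,j-1}$. By induction, $f_{i+1,j-1}(\mu_s)$ has sign $(-1)^{s-1}$. By (3.5), $f_{ij}(\mu_s)$ has sign $(-1)^s$. Moreover, $f_{ij}(0)>0$ by Lemma 3, and $f_{ij}$ has sign $(-1)^{m+1}$ near $+\infty$. Each of the intervals $(0,\mu_1),(\mu_1,\mu_2),\dots,(\mu_m,\infty)$ thus contains a zero. The same argument applies to the zeros of $f_{i+1,j}$. Taking $(i,j)=(1,n)$ finishes the proof. ∎

## 4 Spectral Analysis of Schemes of Order Ten and Higher

**Step A** finds a density for which a principal submatrix of the central stencil has a double eigenvalue, and shows that a skew perturbation splits it into a nonreal pair. **Step B** shows that only symmetrizable boundary rows avoid such a perturbation.

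### 4.1 Step A: Construction and Splitting of a Double Eigenvalue

**Lemma 5.** *There is an absolute constant $n_0$ such that the following holds for every $\ell\ge5$. There are a set $\mathcal I\subset\mathbb Z$ of diameter at most $n_0$, distinct indices $\alpha,\beta,\gamma\in\mathcal I$, and a positive diagonal matrix $Z^0$ such that $S[\mathcal I]-Z^0$ is positive definite and its inverse $G$ satisfies*
$$G_{\alpha\beta}=0,\qquad G_{\alpha\gamma}G_{\gamma\beta}\ne0 .$$

*Proof.* We first find $\mathcal I$ such that the entries of $S[\mathcal I]^{-1}$ have a negative product along some cycle of length at least three.

**The case $\ell\ge15$.** Take $\mathcal I=\{0,3,6\}$. The three entries above the diagonal of the adjugate of $S[\mathcal I]$ have product $a_3^2(a_0-a_6)^2(a_3^2-a_0a_6)$, and $a_0>a_6$. By (2.1),
$$\frac{a_0a_6}{a_3^2}=\frac{9a_0}{8}\prod_{j=1}^3\frac{\ell-j-2}{\ell-j+1}\cdot\frac{\ell+j}{\ell+j+3}.$$
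Every factor increases with $\ell$. At $\ell=15$, the expression exceeds $\frac98\cdot3.1\cdot0.29>1$. The cyclic product is therefore negative.

**The case $5\le\ell\le14$.** Let $g=\lfloor\ell/4\rfloor+1$, so that $a_{4g}=0$. Conjugation by a diagonal sign matrix does not change cyclic products. Up to such a conjugation, $S[g\mathbb Z]$ has the symbol
$$a_0-2a_g\cos\xi+2a_{2g}\cos2\xi-2a_{3g}\cos3\xi=q(2\cos\xi-2).$$
Here $q(v)=q_0-q_1v+q_2v^2-q_3v^3$, with
$$\begin{aligned}q_0&=a_0-2a_g+2a_{2g}-2a_{3g},&q_1&=a_g-4a_{2g}+9a_{3g},\\ q_2&=a_{2g}-6a_{3g},&q_3&=a_{3g}.\end{aligned} \tag{4.1}$$
Appendix B shows that $q_0,q_1,q_2>0$, $q_3\ge0$ and
$$\kappa:=\frac{q_0}{q_1^2}\Bigl(q_2-\frac{q_1q_3}{q_2}\Bigr)>\frac14. \tag{4.2}$$
In particular, the symbol is positive and strictly increasing on $[0,\pi]$. Let $\varphi_k=\varphi_{-k}$ be the Fourier coefficients of its reciprocal. They decay exponentially, and monotonicity gives $\varphi_1>0$.

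Suppose that all $\varphi_k$ are nonnegative. For complex $v$ near $0$,
$$\frac1{q(v)}=\varphi_0+2\sum_{k\ge1}\varphi_kT_k(1+v/2),$$
where $T_k$ is the Chebyshev polynomial. Each $T_k(1+v/2)$ has nonnegative coefficients, since its zeros are negative. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. Thus $q$ has a positive zero $v_0$ of least modulus among its zeros.

Considering the product of the zeros gives $q_3v_0^3\le q_0$, an inequality that is trivial if $q_3=0$. The equation $q(v_0)=0$ then yields $v_0\le q_1/q_2$. Hence
$$q_2-\frac{q_1q_3}{q_2}\le q_2-q_3v_0=\frac{q_1v_0-q_0}{v_0^2}\le\frac{q_1^2}{4q_0},$$
which contradicts (4.2).

So $\varphi_k<0$ for some $k\ge2$, and the cycle $0,g,\dots,kg,0$ has the negative product $\varphi_1^k\varphi_k$. The operator $S[g\mathbb Z]$ is bounded and uniformly positive definite, so the inverses of its finite sections converge entrywise to its inverse. We take $\mathcal I=g\{-N,\dots,N\}$ with $N$ large. Only ten values of $\ell$ occur in this case, so the diameter is bounded by an absolute constant.

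**Completion of the proof.** Choose a small positive diagonal $Z$ such that $S[\mathcal I]-Z$ is positive definite, its inverse $\widetilde G$ retains the negative cycle, and no entry of $\widetilde G$ is zero. This is possible by Lemma 2. Triangulating the cycle gives distinct indices with $\widetilde G_{\alpha\beta}\widetilde G_{\alpha\gamma}\widetilde G_{\gamma\beta}<0$.

Increase $Z_{\gamma\gamma}$ by $\tau\in[0,1/\widetilde G_{\gamma\gamma})$. The matrix stays positive definite, and its inverse has entries
$$\widetilde G_{ij}+\frac{\tau}{1-\tau\widetilde G_{\gamma\gamma}}\widetilde G_{i\gamma}\widetilde G_{\gamma j}.$$
The $(\alpha,\beta)$ entry vanishes for some $\tau$, while row and column $\gamma$ are only multiplied by a positive number. ∎

Fix distinct indices $\alpha,\beta$ of a real square matrix $M$. Put $e=\{\alpha,\beta\}$, and let $O$ be the set of the other indices. For a diagonal matrix $Z$ on $O$, define the $2\times2$ Schur complement
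$$\Phi(Z)=M[e]-M[e,O]\,(M[O]-Z)^{-1}M[O,e]. \tag{4.3}$$

**Lemma 6.** *Let $Z_m$ be a sequence of positive diagonal matrices, and let $F_m(t)=E_m\Phi(tZ_m)E_m^{-1}$ with positive diagonal $E_m$. Suppose that:*

1. *the $F_m$ are holomorphic and converge uniformly to a limit $F$ on a disc about $t=1$;*
2. *$F(1)$ is a positive diagonal matrix, and $N=F(1)-F'(1)$ is symmetric positive definite;*
3. *$F_m(1)_{\alpha\beta}=-F_m(1)_{\beta\alpha}\ne0$ for every $m$.*

*Then $M$ is not $D$-real.*

*Proof.* Write $F_m(1)=Y_m+\varepsilon_m\Omega$, where $Y_m$ is diagonal and $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Then $0\ne\varepsilon_m\to0$, and $Y_m$ is positive for large $m$. Every zero of $\det(F_m(t)-tY_m)$ at which $M[O]-tZ_m$ is invertible is an eigenvalue of $(Y_m\oplus Z_m)^{-1}M$. The Schur determinant formula extends this by continuity to all zeros in the disc.

Substituting $t=1+\varepsilon_m\tau$ gives
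$$\varepsilon_m^{-2}\det\bigl(F_m(t)-tY_m\bigr)\longrightarrow\det(\Omega-\tau N)=1+\tau^2\det N,$$
locally uniformly in $\tau\in\mathbb C$. The limit has nonreal zeros. By Hurwitz's theorem, so does the left-hand side for large $m$. ∎

### 4.2 Step B: From the Double Eigenvalue to Symmetry

We use the following condition on an index $\alpha$:
$$\operatorname{rank}L[J,J^c]\ge2\quad\text{whenever }\alpha\in J\text{ and }2\le|J|\le n-2. \tag{4.4}$$
Appendix C shows that, for an irreducible discrete Laplacian with $n\ge5\ell$, this condition fails for at most $2\ell-2$ indices $\alpha\in\{\ell,\dots,n+1-2\ell\}$.

Let $Z=\operatorname{diag}(z_1,\dots,z_n)$ consist of independent variables, and put
$$C=\operatorname{adj}(L-Z),\qquad R=(L-Z)^{-1}.$$
The polynomial $C_{ij}$ does not involve $z_i$ or $z_j$, and it has degree at most one in each other variable. If $L$ is irreducible, no $C_{ij}$ is zero, by Lemma 2.

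**Lemma 7.** *Let $L$ be irreducible with $n\ge4$, and let $\alpha$ satisfy (4.4). For each $k\ne\alpha$, the polynomial $C_{\alpha k}$ is irreducible and involves every $z_j$ with $j\ne\alpha,k$.*

*Proof.* Let $O$ be the complement of $\{\alpha,k\}$. Choose a real point $Z^*$ at which $R$ is defined and $R_{\alpha k}\ne0$, and write $R^*=R(Z^*)$. Delete row $k$ and column $\alpha$ from $L-Z^*$. The $O\times O$ block of the inverse of the remaining matrix is
$$M=R^*[O]-R^*[O,k]\,R^*[\alpha,O]/R^*_{\alpha k}.$$
Sylvester's determinant identity therefore gives, for diagonal $W$ supported on $O$,
$$C_{\alpha k}(Z^*+W)=C_{\alpha k}(Z^*)\det(I-WM).$$

Suppose that $M$ is reducible. Then $M[U,V]=0$ for a partition of $O$ into nonempty sets $U,V$. With $J=U\cup\{\alpha\}$, this says that $R^*[J,J^c]$ has rank one. By the nullity theorem [5], the $[J,J^c]$ blocks of a matrix and of its inverse have equal rank. So $L[J,J^c]$ has rank one, contrary to (4.4).

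Thus $M$ is irreducible. Put $Q=M(I-WM)^{-1}$. For distinct $i,j\in O$, Lemma 2 gives
$$\partial_i\partial_j\log\det(I-WM)=-Q_{ij}Q_{ji}\not\equiv0 .$$
In particular, every variable occurs. Two nonconstant factors of $C_{\alpha k}$ would involve disjoint sets of variables, which would make one of these mixed derivatives vanish. ∎

*Proof of Theorem 2.* Translate the set $\mathcal I$ of Lemma 5 so that its least element lies in $\{\ell,\dots,3\ell-2\}$. Then $\mathcal I\subseteq\{\ell,\dots,n+1-2\ell\}$ and $L[\mathcal I]=S[\mathcal I]$. Among these $2\ell-1$ translates, choose one for which $\alpha$ satisfies (4.4).

**A common zero set.** Consider (4.3) with $M=L$. Put $\mathcal I'=\mathcal I\setminus e$, and use the coordinates $z_j$ for $j\in\mathcal I'$ and $\eta_j=1/z_j$ for $j\notin\mathcal I$. The *base point* is given by $z_j=Z^0_{jj}$ and $\eta=0$.

The inverse of $(L-Z)[\mathcal I^c]$ extends analytically to $\eta=0$ and vanishes there. Hence $\Phi$ is analytic near the base point. As $Z$ tends to that point, $\Phi(tZ)$ converges uniformly near $t=1$ to
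$$F(t)=S[e]-S[e,\mathcal I']\,\bigl(S[\mathcal I']-tZ^0[\mathcal I']\bigr)^{-1}S[\mathcal I',e].$$
By Lemma 5, $F(1)=Z^0[e]+G[e]^{-1}$ is a positive diagonal matrix. Differentiation shows that $-F'(1)$ is symmetric positive semidefinite. Thus condition 2 of Lemma 6 holds.

At the base point, $\Phi_{\alpha\beta}=\Phi_{\beta\alpha}=0$, and both entries have the derivative
$$-\frac{G_{\alpha\gamma}G_{\gamma\beta}}{G_{\alpha\alpha}G_{\beta\beta}}\ne0$$
with respect to $z_\gamma$. By the implicit function theorem, the equation $\Phi_{\alpha\beta}+\Phi_{\beta\alpha}=0$ locally determines $z_\gamma$ as an analytic function of the other coordinates.

Let $L$ be $D$-real. Then $\Phi_{\alpha\beta}=\Phi_{\beta\alpha}=0$ at all points of this graph that have every $\eta_j>0$ and are close enough to the base point. Otherwise, a sequence of such points would satisfy Lemma 6 with $E_m=I$. We have
$$C_{\alpha\beta}=-\Phi_{\alpha\beta}\det(L-Z)[O],\qquad C_{\beta\alpha}=-\Phi_{\beta\alpha}\det(L-Z)[O].$$
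So $C_{\alpha\beta}$ and $C_{\beta\alpha}$ have a common zero $z_\gamma$ for all values of the other variables in a nonempty open set.

**Divisibility.** By Lemma 7, $C_{\alpha\beta}$ is irreducible and involves $z_\gamma$. If it did not divide $C_{\beta\alpha}$, some polynomial combination of the two would be a nonzero polynomial free of $z_\gamma$. That polynomial would vanish on an open set, which is impossible. Comparing degrees in each variable now gives
$$R_{\beta\alpha}=\theta_\beta R_{\alpha\beta}$$
with a real constant $\theta_\beta\ne0$.

Differentiate this identity with respect to $z_k$, where $k\ne\alpha,\beta$. Since $\partial_kR_{ij}=R_{ik}R_{kj}$, we obtain
$$C_{\beta k}C_{k\alpha}=\theta_\beta\,C_{\alpha k}C_{k\beta}.$$
The irreducible polynomial $C_{\alpha k}$ involves $z_\beta$, whereas the nonzero polynomial $C_{\beta k}$ does not. Hence $C_{\alpha k}$ divides $C_{k\alpha}$. Comparing degrees again, we find constants $\theta_k\ne0$ with
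$$R_{k\alpha}=\theta_kR_{\alpha k}\qquad(1\le k\le n),$$
where $\theta_\alpha=1$.

**Symmetry.** Differentiating the last identity with respect to $z_j$ gives $R_{kj}R_{j\alpha}=\theta_kR_{\alpha j}R_{jk}$, and hence $\theta_jR_{kj}=\theta_kR_{jk}$. Thus $R\operatorname{diag}(\theta_k)$ is symmetric. Taking inverses shows that $HL$ is symmetric for $H=\operatorname{diag}(1/\theta_k)$. This proves part 1.

If $L$ is $D$-positive, then $L_{jk}L_{kj}\ge0$ by Lemma 1. So $\theta_j$ and $\theta_k$ have the same sign whenever $L_{jk}\ne0$. Irreducibility and $\theta_\alpha=1$ make $H$ positive, and the symmetric matrix $HL$ then has positive eigenvalues. Conversely, if $H$ is positive and $HL$ is symmetric positive definite, then $DL=(DH^{-1})(HL)$ is similar to a symmetric positive definite matrix. This proves part 2. ∎

For the extended Bramble–Hubbard scheme, the failure persists under grid refinement with bounded densities.

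**Corollary 1.** *For each $\ell\ge5$, there are constants $c,\bar\rho>0$ such that, for every sufficiently large $n$, some density with $1\le\rho\le\bar\rho$ gives $h^{-2}DB_{\ell,n}$ an eigenvalue with imaginary part at least $ch^{-2}$.*

*Proof.* Let $N=5\ell+n_0$. For $n\ge N+\ell$, the leading $N\times N$ block $B'$ of $B_{\ell,n}$ does not depend on $n$. It is an irreducible discrete Laplacian with $B'_{13}=0\ne B'_{31}$. By Theorem 2, some positive diagonal scaling $D'B'$ has an eigenvalue in the open upper half-plane.

Surround this eigenvalue by a small circle in that half-plane. On the circle, the resolvent of the block triangular matrix $(D'\oplus0)B_{\ell,n}$ is bounded in the $\infty$-norm, uniformly in $n$. The norms $\|B_{\ell,n}\|_\infty$ are also bounded. Hence $(D'\oplus\varepsilon I)B_{\ell,n}$ has an eigenvalue inside the circle for some $\varepsilon>0$ independent of $n$. Rescaling the density by a constant completes the proof. ∎

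## 5 Accuracy of the Boundary Formula

For $\ell\ge5$, Theorem 3 follows from symmetrizability. For $\ell\le4$, we use a sign constraint instead.

**Lemma 8.** *Let $M$ be $D$-positive, with nonnegative entries outside its first row. If its graph contains a path from $k\ne1$ to $1$, then $M_{1k}\ge0$.*

*Proof.* If $M_{k1}>0$, apply Lemma 1. Suppose that $M_{k1}=0$ and $M_{1k}<0$. Use (4.3) with $e=\{1,k\}$ and $Z_m=mI$. Uniformly for $|t-1|\le1/2$, we have $\Phi(tmI)\to M[e]$ and
$$\Phi(tmI)_{k1}=\sum_{j\ge0}\frac{M[k,O]\,M[O]^j\,M[O,1]}{(tm)^{j+1}}=\frac{c}{(tm)^{\nu}}\bigl(1+O(1/m)\bigr).$$
Here $c>0$ and $\nu\ge1$, because all numerators are nonnegative and the path makes one of them positive.

For large $m$, choose $E_m$ so that the off-diagonal entries of $F_m(1)$ have equal modulus. They have opposite signs, and both off-diagonal entries of $F_m(t)$ tend to zero uniformly. The limit is the constant matrix $\operatorname{diag}(M_{11},M_{kk})$, which is positive by Lemma 1. Lemma 6 now gives a contradiction. ∎

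*Proof of Theorem 3.* We show that (2.3) fails for some polynomial of degree at most $\ell+2$. If $p$ has simple zeros and $p(1)=0$, then
$$p''(1)=2p'(1)\sum_{p(\zeta)=0,\ \zeta\ne1}\frac1{1-\zeta}. \tag{5.1}$$

**The case $\ell\ge5$.** We have $L_{j1}=0$ for $j\in K$ with $j>\ell+1$. By Theorem 2 and locality, the first row is supported in $\{1,\dots,\ell+1\}$. For $p(x)=\prod_{j=0}^{\ell+1}(x-j)$, the left-hand side of (2.3) is zero. The right-hand side is not, since the sum in (5.1) equals $1-\sum_{j=1}^{\ell}1/j<0$.

**The case $\ell\le4$.** Put $b_j=(-1)^{j-1}L_{1j}$. We claim that
$$0\le b_k\le\frac{a_{k-\ell}}{a_0}\,b_\ell\qquad(k\in K). \tag{5.2}$$
Conjugate $L[\{1\}\cup K]$ by $\operatorname{diag}((-1)^i)$. The result is $D$-positive by Lemma 1, and Lemma 8 gives $b_k\ge0$.

Next, eliminate the index $\ell$ by a Schur complement, and change the sign of the first row and column. This again gives a $D$-positive matrix $M$. For $i,j\in K\setminus\{\ell\}$, its entries are
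$$M_{i1}=\frac{a_{i-\ell}a_{\ell-1}}{a_0}-a_{i-1},\qquad M_{ij}=a_{|i-j|}-\frac{a_{i-\ell}a_{j-\ell}}{a_0},\qquad M_{1j}=\frac{a_{j-\ell}}{a_0}b_\ell-b_j .$$
By Table 1, $a_0>a_1>\dots>a_\ell$ and $a_0a_\ell<a_1a_{\ell-1}$. So all entries outside the first row are nonnegative, and $M_{\ell+1,1}$ and all $M_{i+1,i}$ are positive. Lemma 8 gives $M_{1j}\ge0$, which proves (5.2). Together with locality, this shows that the first row is supported in $\{1,\dots,2\ell\}$.

For $\ell=2$, the only row with this support that satisfies (2.3) up to degree four is $(20,-6,-4,1)/12$. It has $b_3<0$, contrary to (5.2).

For $\ell=3,4$, take
$$p(x)=(x-\ell-1)(x-\ell-3)\prod_{j=0}^{\ell-1}(x-j).$$
Since $2\ell\le\ell+4$ and $a_2/a_0\le0.071$, (5.2) yields
$$\begin{aligned}(-1)^{\ell-1}\sum_jL_{1j}\,p(j)&=b_\ell\,p(\ell)+b_{\ell+2}\,p(\ell+2)+b_{\ell+4}\,p(\ell+4)\\&\ge\ell!\,b_\ell\Bigl(3-\binom{\ell+2}{2}\frac{a_2}{a_0}\Bigr)\ge0 .\end{aligned}$$
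On the other hand, $p'(1)$ has sign $(-1)^\ell$. The sum in (5.1) is negative, because the terms for $\zeta=0$ and $\zeta=2$ cancel. Hence $(-1)^{\ell-1}(-p''(1))<0$, and (2.3) fails. ∎

**Corollary 2.** *Consider a family of matrices satisfying the assumptions of Theorem 3, with fixed $\ell$ and with a first-row formula independent of $n$. For some polynomial solution of $-u''=f$, $u(0)=u(1)=0$, the solution of $Lu^h=h^2(f(x_i))_{i=1}^n$ satisfies*
$$\max_i|u^h_i-u(x_i)|\ge ch^{\ell+2}$$
*for all small $h$, with $c>0$. In particular, convergence of order $2\ell$ in the maximum norm is impossible for $\ell\ge3$.*

*Proof.* By Theorem 3, (2.3) fails for some monomial $x^m$ with $1\le m\le\ell+2$. For $u(x)=x^m(1-x)$, we obtain
$$\sum_jL_{1j}\bigl(u(x_j)-u^h_j\bigr)=c'h^m+O(h^{m+1}),\qquad c'\ne0 .$$
The sum $\sum_j|L_{1j}|$ does not depend on $n$, and the bound follows. ∎

*Remark.* The Bramble–Hubbard scheme converges with order four [2] and is $D$-positive, so this barrier is attained. The two schemes of [4] behave differently once the density varies. Up to a positive factor, the fourth-order one-sided matrix has the principal submatrix $\begin{pmatrix}20&-4\\1&30\end{pmatrix}$ on the indices $\{1,3\}$. Scaling its diagonal entries to be equal, and taking the other entries of $D$ small, produces nonreal eigenvalues for every $n\ge5$.

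## 6 Conclusion

We have found two sharp thresholds for irreducible schemes that use the standard central stencil wherever it fits. On large grids, a spectrum that is real and positive for every density is possible without diagonal symmetrizability exactly for interior orders four, six and eight. With fixed local boundary formulas, it is compatible with full-order convergence in the maximum norm only up to order four.

The densities used in the negative results depend on the grid. We have not determined whether $B_{\ell,n}$ has a real spectrum for constant density when $\ell\ge5$. Schemes that modify more than $\ell-1$ rows at each end also lie outside our theorems.

## References

[1] A. Al Ahmadieh and C. Vinzant. Determinantal representations and the image of the principal minor map. arXiv:2205.05267.

[2] J. H. Bramble and B. E. Hubbard. On a finite difference analogue of an elliptic boundary problem which is neither diagonally dominant nor of non-negative type. *J. Math. and Phys.*, 43:117–132, 1964.

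[3] J. de Curtò and I. de Zarzà. Verifier-guided discovery of exact high-order mimetic operators with large language models. arXiv:2609.27922.

[4] Y. Feng, W. Gao, and M. Shao. Spectral reality for certain fourth-order nonsymmetric finite-difference Laplacians. arXiv:2609.32410.

[5] M. Fiedler and T. L. Markham. Completing a matrix when certain entries of its inverse are specified. *Linear Algebra Appl.*, 74:225–237, 1986.

[6] B. Fornberg. *A Practical Guide to Pseudospectral Methods*. Cambridge University Press, 1996.

[7] D. J. Hartfiel and R. Loewy. On matrices having equal corresponding principal minors. *Linear Algebra Appl.*, 58:147–167, 1984.

[8] D. M. Kotelyanskii. On some sufficient conditions for the spectrum of a matrix to be real and simple. *Mat. Sb. (N.S.)*, 36(78):163–168, 1955.

[9] O. Y. Kushel. Interlacing properties of the eigenvalues of some matrix classes. arXiv:1212.1387.

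[10] O. Y. Kushel. Unifying matrix stability concepts with a view to applications. *SIAM Rev.*, 61:643–729, 2019.

[11] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

[12] H. S. Price. Monotone and oscillation matrices applied to finite difference approximations. *Math. Comp.*, 22:489–516, 1968.

[13] S. Zhao. On the spurious solutions in the high-order finite difference methods for eigenvalue problems. *Comput. Methods Appl. Mech. Engrg.*, 196:5031–5046, 2007.

## Appendix A. On the Ratios of the Stencil Weights

We verify (3.1). Put $g=j-i$ and $g'=m-j$. We may assume $A_{im}\ne0$, so that $g+g'\le\ell_i\le4$. Since $j>i\ge\ell_i$ and $n+1-j\ge g'+1$, we have $\ell_j\ge g'+1$. Table 1 gives the following bounds.

| Case | $A_{im}/A_{ij}\le$ | $A_{jm}\ge$ | $A_{im}/(A_{ij}A_{jm})<$ |
|---|---|---|---|
| $g'=1$ | $8/63$ | $8/15$ | $0.239$ |
| $g'=2$, $(\ell_i,g)\ne(4,1)$ | $1/112$ | $27/490$ | $0.163$ |
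| $g'=2$, $(\ell_i,g)=(4,1)$, $\ell_j=4$ | $1/63$ | $72/1025$ | $0.226$ |
| $g'=2$, $(\ell_i,g)=(4,1)$, $\ell_j=3$ | $1/63$ | $27/490$ | $0.289$ |
| $g'=3$ | $1/896$ | $64/7175$ | $0.126$ |

In the fourth case, $\ell=4$ and $j>4$, so $\ell_j=3$ forces $j=n-2$. This is the exceptional triple $(n-3,n-2,n)$.

## Appendix B. On the Subsampled Stencils

The quantities in (4.1) and (4.2) are rational numbers determined by (2.1). The case closest to the threshold is $\ell=5$, where
$$q_0=\frac{1292}{525},\quad q_1=\frac{55}{252},\quad q_2=\frac5{1008},\quad q_3=0,\quad \kappa=\frac{3876}{15125}>\frac14 .$$
Table 2 lists all ten cases.

**Table 2.** The quantities in (4.1) and (4.2), rounded to the digits shown.

| $\ell$ | $g$ | $q_0$ | $q_1$ | $q_2$ | $q_3$ | $\kappa$ |
|---|---|---|---|---|---|---|
| 5 | 2 | 2.461 | 0.2183 | $4.960\cdot10^{-3}$ | 0 | 0.256 |
| 6 | 2 | 2.465 | 0.2327 | $8.568\cdot10^{-3}$ | $6.013\cdot10^{-5}$ | 0.316 |
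| 7 | 2 | 2.466 | 0.2407 | $1.190\cdot10^{-2}$ | $2.266\cdot10^{-4}$ | 0.311 |
| 8 | 3 | 2.905 | 0.07335 | $5.180\cdot10^{-4}$ | 0 | 0.280 |
| 9 | 3 | 2.912 | 0.08112 | $9.294\cdot10^{-4}$ | $5.078\cdot10^{-7}$ | 0.392 |
| 10 | 3 | 2.916 | 0.08744 | $1.441\cdot10^{-3}$ | $2.673\cdot10^{-6}$ | 0.488 |
| 11 | 3 | 2.919 | 0.09251 | $2.025\cdot10^{-3}$ | $8.085\cdot10^{-6}$ | 0.565 |
| 12 | 4 | 3.062 | 0.03351 | $1.228\cdot10^{-4}$ | $5.136\cdot10^{-9}$ | 0.331 |
| 13 | 4 | 3.067 | 0.03676 | $1.974\cdot10^{-4}$ | $3.472\cdot10^{-8}$ | 0.433 |
| 14 | 4 | 3.071 | 0.03972 | $2.927\cdot10^{-4}$ | $1.309\cdot10^{-7}$ | 0.535 |

## Appendix C. On the Rank Condition

**Lemma 9.** *Let $\ell\ge2$ and $n\ge5\ell$, and let $L$ be an irreducible discrete Laplacian of interior order $2\ell$. Then (4.4) fails for at most $2\ell-2$ indices $\alpha\in\{\ell,\dots,n+1-2\ell\}$.*

*Proof.* We use the following connectivity property. After any one index is removed, every remaining index can be reached from every remaining index of $K$, along arcs that start in $K$. Indeed, steps of length one and two are available within $K$, and each index outside $K$ is within distance $\ell$ of at least two indices of $K$.

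Suppose that $\alpha\in J$, $2\le|J|\le n-2$ and $\operatorname{rank}L[J,J^c]\le1$. All nonzero rows of this block have the same support $Q\subseteq J^c$. Let $P$ be the set of indices in $J\cap K$ whose row in the block is nonzero. By connectivity, $P$ and $Q$ are nonempty. For $i\in J\cap K$ and $j\in J^c$,
$$|i-j|\le\ell\iff i\in P\text{ and }j\in Q. \tag{C.1}$$

We first show that $P$ or $Q$ is a singleton. The set $P\cup Q$ has diameter at most $2\ell$, which is less than that of $K$. By symmetry, we may assume in this step that $m=\max(P\cup Q)<\max K$. Then $m,m+1\in K$. By (C.1) and maximality, they lie on the same side of the partition $J,J^c$. Consider whichever of $P,Q$ does not contain $m$. Each of its elements is within distance $\ell$ of $m$ but not of $m+1$, and so equals $m-\ell$.

If $Q=\{j\}$, take a path as above from $\alpha$ to another element of $J^c$, avoiding $j$. It enters $J^c$ at an element of $Q$ other than $j$, which is impossible.

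Hence $P=\{i\}$. If $J\cap K$ contained another index, a path from that index to $J^c$ avoiding $i$ would leave $J$ from a second element of $P$. Therefore $J\cap K=\{\alpha\}$, and
$$Q\cap K=\{j\in K:\ 0<|j-\alpha|\le\ell\}.$$

The nonempty set $J\setminus\{\alpha\}$ consists of indices of boundary rows. By irreducibility, one of these rows has a nonzero entry outside $J\setminus\{\alpha\}$. The support of that row within $K$ is then either $\{\alpha\}$, or a set with at least two elements whose maximum is $\alpha+\ell$. In both cases, the row determines $\alpha$. There are only $2\ell-2$ boundary rows, which proves the lemma. ∎
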